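# Pod-Deployability in Kubernetes with Autoscaling is Undecidable, but NL-Complete with Single-Witness Affinity and No Tight Spread

Claude

*Autonomous unpublished manuscript*

## Abstract

Pod-deployability asks whether some sequence of deployments and deletions allowed by the hard scheduling constraints of Kubernetes places a given pod type on a given node. Giallorenzo, Mauro, and Zavattaro proved it PSPACE-complete on capacity-bounded fixed clusters, gave a polynomial algorithm for instances without affinity, and left autoscaling open.

We prove three results. First, the problem is NL-complete, with or without autoscaling, under two hypotheses: the affinity terms of each pod share one selector and have nested topology domains, and no spread constraint is *tight* (roughly, has skew one and counts both a pod and its affinity witness). Capacities and anti-affinity are unrestricted. Second, for capacity-bounded instances with shared selectors, we classify every fixed topology as NL-complete or PSPACE-complete. Third, dropping either hypothesis makes the problem undecidable under autoscaling. One tight constraint suffices if nodes are added but never removed. Crossing topology keys, on a specific grid of nodes, suffice even if nodes are also removed.

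## 1 Introduction

Kubernetes runs *pods*, which are groups of containers, on machines called *nodes*. Its scheduler may bind a pod to a node only if several hard constraints hold. Resources must suffice, *affinity* demands certain pods nearby, *anti-affinity* forbids others, and *topology spread* limits the imbalance between hosts or zones. These conditions are tested only when a pod arrives. A placement that is impossible now may therefore become possible after other pods have come and gone.

Giallorenzo, Mauro, and Zavattaro [7] turned this observation into a verification problem, *pod-deployability*. It expresses, for example, whether a sensitive workload can ever reach an untrusted machine. They proved PSPACE-hardness already on one node, and their only tractable fragment has no affinity at all. Two questions remain. Can policies that use affinity be verified efficiently? And can policies be verified at all when an autoscaler supplies unboundedly many nodes? The second is posed in the conclusion of [7].

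Both answers depend on how many resident pods a deployment can require at once. The reductions of [7] give a pod several affinity terms that are met by different pods. To our knowledge, the default Kubernetes scheduler does not allow this, because it intersects the selectors of all the terms (Section 2.3). We call an instance *joint* if the affinity terms of each pod type share one selector and anti-affinity is symmetric. We show that such an instance can require two residents at once in only two ways. It can use topology keys whose domains cross, or a spread constraint with a small skew. All our theorems concern the model of [7], extended with node groups, and none depends on our description of the scheduler's code.

**Contributions.**

1. If the affinity terms of each type share a selector and have nested domains, and no spread constraint is tight, then pod-deployability is NL-complete, with or without autoscaling. It reduces to search in a graph of polynomial size. Under the same affinity hypothesis, if all skews exceed $p$, queries about $p$ pods need only $p+1$ simultaneous pods (Section 4).
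2. For capacity-bounded joint instances we classify all fixed topologies. Without tight constraints, hierarchical topologies are NL-complete and all others are PSPACE-complete. With tight constraints, exactly the topologies with at least two nodes are PSPACE-complete (Section 5).
3. The skew threshold is exact. With one affinity term per type and a single spread constraint of skew at most $p$, queries about $p$ pods are undecidable when nodes can be added but not removed. One fixed node and one ordinary node group in a single zone suffice (Section 6).
4. On a two-layer grid of nodes, pod-deployability for joint instances is undecidable without any spread constraint, even when nodes can be both added and removed (Section 7).

**Structure of the paper.** Section 2 gives the model and Section 3 the decision problems. Sections 4 to 7 present the four results, and Section 8 discusses related work. The appendices contain the remaining proofs.

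## 2 Scheduling and Autoscaling Made Formal

### 2.1 Pods, Node Groups, and Configurations

An instance has finite sets of pod types $\mathcal T$, of node groups $\mathcal G$, and of topology keys. One key is $\mathsf{host}$. We identify a selector with the set of types that it matches.

To describe unboundedly many nodes, fix a *dimension* $d\ge 0$. Each group $g$ has a set of coordinates $J_g\subseteq\{1,\dots,d\}$, and one node $g[x]$ for each index vector $x\colon J_g\to\mathbb N$. For each key $\tau$, the group has a *pattern* $(c,J)$, where $c$ is a symbol and $J\subseteq J_g$. The $\tau$-label of $g[x]$ is $(c,J,x|_J)$. The pattern for $\mathsf{host}$ is always $(g,J_g)$.

We call this collection of nodes a *cloud*. The domain $D_\tau(n)$ consists of the nodes with the same $\tau$-label as $n$. The cloud is *hierarchical* if the domains of each node form a chain under inclusion, as hosts, racks, zones, and regions do.

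A group with $J_g=\varnothing$ is a *fixed node*. A *fixed cluster* has only fixed nodes, and is the setting of [7]. An *ordinary* group has $J_g=\{1\}$, and its nodes differ only in their hostname. Further coordinates describe, for example, an unbounded supply of racks.

A configuration $\sigma$ is a finite multiset of pairs $(t,n)$ of a type and a node. We write $|\sigma|$ for its size, $\le$ for multiset inclusion, and $\mathbf 0$ for the empty configuration.

### 2.2 Feasible Placements

We recall the constraints of [7]. A type $t$ has a vector of resource requests, sets $A^+(t)$ and $A^-(t)$ of affinity and anti-affinity terms $(s,\tau)$, and a set of spread constraints $(s,\tau,k,\ell,E)$. Here $s$ is a selector, $k\ge1$ is the maximum *skew*, $\ell\ge1$, and $E$ is a set of eligible groups. Capacities and static compatibility depend only on the group of a node.

At any time, finitely many nodes are *active*. A pod of type $t$ is feasible on an active node $n$ in $\sigma$ if the following hold.

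- **(H1)** The type $t$ is statically compatible with $n$, and its request fits in the capacity of $n$ left free by $\sigma$.
- **(H2)** For each $(s,\tau)\in A^-(t)$, no pod in $D_\tau(n)$ has its type in $s$.
- **(H3)** For each $(s,\tau)\in A^+(t)$, some pod in $D_\tau(n)$, called a *witness*, has its type in $s$. The term is waived if $t\in s$ and no pod of $\sigma$ has its type in $s$ (the *bootstrap exception*).
- **(H4)** For each spread constraint $(s,\tau,k,\ell,E)$ of $t$, the node $n$ is eligible and
$$\mathsf{count}(n)+[t\in s]-\mathsf{gmin}\le k.$$

In (H4), $[t\in s]$ is $1$ if $t\in s$ and $0$ otherwise. The number $\mathsf{count}(m)$ counts the pods with type in $s$ on eligible nodes of $D_\tau(m)$. The value $\mathsf{gmin}$ is the least $\mathsf{count}(m)$ over active eligible nodes $m$ if these span at least $\ell$ domains, and is $0$ otherwise.

A feasible placement is *slack* if $\mathsf{count}(n)+[t\in s]\le k$ for all the spread constraints of $t$. A slack placement stays feasible however many empty nodes are active.

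### 2.3 Joint Instances

Condition (H3) lets each term use its own selector, and (H2) consults only the incoming pod. The `InterPodAffinity` plugin of kube-scheduler [8] is stricter on both points.

- A resident counts as a witness only if it matches *all* the required affinity selectors of the incoming pod (`podMatchesAllAffinityTerms`). The bootstrap exception refers to the same intersection.
- The anti-affinity terms of residents are also enforced against the incoming pod (`satisfyExistingPodsAntiAffinity`).

We report these rules from memory of the source code and have not tested them against a particular release. They motivate the following definition.

**Definition 1 (Joint instance).** An instance has *shared selectors* if, for each type $t$, all terms of $A^+(t)$ have the same selector. We denote this selector by $W(t)$ and the set of keys of these terms by $K(t)$. If $A^+(t)=\varnothing$, we put $W(t)=\mathcal T$. The instance is *joint* if, in addition, whenever $t$ has an anti-affinity term with key $\tau$ that selects $u$, the type $u$ has one with key $\tau$ that selects $t$.

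Given any instance, replace each affinity selector of $t$ by the intersection of all of them. Also add $(\{u\},\tau)$ to $A^-(t)$ whenever $(s,\tau)\in A^-(u)$ and $t\in s$. This logspace transformation produces a joint instance, on which (H1)–(H4) express exactly the stricter rules for the original instance. On an instance that is already joint, the two sets of rules agree. Studying the stricter rules is therefore the same as studying joint instances.

### 2.4 Autoscaling as a Transition System

A step deploys a feasible pod or deletes any pod. Fixed nodes are always active. For the other nodes we consider three *regimes*.

- *Parameterized:* an arbitrary finite set of them is activated at the start and never changes.
- *Scale-up:* initially none is active, and a step may activate one.
- *Elastic:* as in scale-up, but a step may also deactivate an empty one.

On a fixed cluster the three regimes coincide.

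## 3 Deployability Queries

**Definition 2 ($p$-deployability).** The input is an instance, an initial configuration $\sigma_0$ on its fixed nodes, and a target configuration $\rho$ with $1\le|\rho|\le p$. The question is whether some execution from $\sigma_0$ *covers* $\rho$, that is, reaches some $\sigma\ge\rho$.

Pod-deployability is the case $p=1$. The case $p=2$ includes the co-occurrence of two types on a node.

An instance is *capacity-bounded* if every type requests a positive amount of some resource. On capacity-bounded fixed clusters, pod-deployability is in PSPACE [7]. The algorithm guesses an execution while storing one configuration in binary, so it applies equally to every $p$.

All our reductions produce joint instances with one resource, unit requests, and $\sigma_0=\mathbf 0$. We describe them with three phrases.

- "$t$ *lives on* $g$" means that $t$ is statically compatible only with the group $g$.
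- "$t$ *needs* $s$ *via* $\tau$" means that $(s,\tau)\in A^+(t)$.
- "$t$ and $u$ *conflict via* $\tau$" means that $(\{u\},\tau)\in A^-(t)$ and $(\{t\},\tau)\in A^-(u)$.

In these reductions no type matches its own affinity selector, so the bootstrap exception never applies.

## 4 An NL Fragment with Affinity

**Definition 3 (Single witness, tight constraint).** An instance is *single-witness* if it has shared selectors and, for each type $t$ with $K(t)\neq\varnothing$ and each node $n$, one of the domains $D_\tau(n)$, $\tau\in K(t)$, is contained in all the others. In an instance with shared selectors, a spread constraint $(s,\tau,k,\ell,E)$ of $t$ is *tight* if
$$k=1,\qquad t\in s\setminus W(t),\qquad s\cap W(t)\neq\varnothing .$$

Every joint instance on a hierarchical cloud is single-witness. So is every instance with at most one affinity term per type. A constraint that spreads only the replicas of its own type has $s=\{t\}$ and is never tight, even with skew one. Instances without affinity are single-witness and have no tight constraints, so our fragment contains the polynomial fragment of [7].

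The idea is to read an execution backwards and keep only the pods that are still needed. Undoing a deployment removes one needed pod and adds at most one, its witness. Discarding the other pods cannot violate capacity or anti-affinity. It could violate spread by lowering $\mathsf{gmin}$, and the hypotheses below exclude this.

A *$p$-thin execution* is a sequence of deletions and slack deployments that leads from some $\rho_0\le\sigma_0$ to the target $\rho$ and never has more than $p+1$ pods.

**Lemma 4 (Pruning).** Consider a single-witness instance and a target $\rho$ with $|\rho|\le p$. Assume that

(a) every skew exceeds $p$, or

(b) $p=1$ and no constraint is tight.

Then, in each regime, $\rho$ is coverable if and only if a $p$-thin execution exists.

*Proof.* A thin execution can be performed in every regime, after activating the nodes it uses and deleting $\sigma_0-\rho_0$.

Conversely, let $\sigma_0,\dots,\sigma_r$ be the configurations of an execution with $\sigma_r\ge\rho$. Starting from $\rho_r=\rho$, we define configurations $\rho_i\le\sigma_i$ with $|\rho_i|\le p$. If $\rho_{i+1}\le\sigma_i$, put $\rho_i=\rho_{i+1}$. Otherwise the step deploys some $(t,n)$, and $\rho_{i+1}=\rho'+(t,n)$ with $\rho'\le\sigma_i$ and $|\rho'|<p$. There are two cases.

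1. Suppose that $A^+(t)=\varnothing$, or that the step used the bootstrap exception, or that (b) holds and $t\in W(t)$. Put $\rho_i=\rho'$. Condition (H3) holds in $\rho_i$. Indeed, the bootstrap exception passes to subconfigurations, and in the last alternative it applies because $\rho'=\mathbf 0$.
2. Otherwise $\sigma_i$ contains a witness $(u,m)$ in the smallest of the domains $D_\tau(n)$, $\tau\in K(t)$. This pod witnesses all the terms of $t$. Put $\rho_i=\rho'$ if $\rho'$ contains $(u,m)$, and $\rho_i=\rho'+(u,m)$ if not.

In both cases $\rho_i\le\sigma_i$, so (H1) and (H2) hold in $\rho_i$. The node $n$ is eligible for each spread constraint of $t$, because it was in the original step.

Under (a), we have $\mathsf{count}(n)+[t\in s]\le p+1\le k$ in $\rho_i$. Under (b), this sum is at most $1$ in case 1. In case 2 it is at most $2$, and equals $2$ only if $t,u\in s$. Since $t\notin W(t)$, $u\in W(t)$, and the constraint is not tight, we then have $k\ge2$.

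So deploying $(t,n)$ in $\rho_i$ is slack, and at most one deletion then gives $\rho_{i+1}$. ∎

For $p=1$, a thin execution is a walk in which each pod enables the next and is then deleted. By the symmetry of the cloud, only the type and the group of the current pod matter. Appendix A derives the following theorems.

**Theorem 5 (Single-witness pod-deployability).** For single-witness instances without tight constraints, pod-deployability has the same answer in all three regimes and is NL-complete. It reduces to reachability in a graph on $\mathcal T\times\mathcal G$, each edge of which is determined by one feasibility test involving two pods.

**Theorem 6 (Several pods).** For single-witness instances whose skews all exceed $p$, $p$-deployability has the same answer in all three regimes. A positive instance has a $p$-thin execution that uses at most $(p+1)^d$ nodes of each group. For fixed $p$ and $d$, the problem is NL-complete.

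## 5 PSPACE with Crossing Keys or Tight Spread

We now show that each hypothesis of Theorem 5 is needed on every fixed topology where it can have an effect.

**Pebbling with a gap.** In the black pebble game on a directed acyclic graph, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. Chan, Lauria, Nordström, and Vinyals [1] proved that, for every constant $c\ge1$, the following promise problem is PSPACE-hard. Given a graph with a single sink $z$ and in-degree at most two, and a number $\kappa$, decide whether $z$ can be pebbled with $\kappa$ pebbles or requires at least $\kappa+c$. We take $c=3$.

As in [7], a pebble on $v$ is a pod of a type $P_v$ that lives on a node $n$ of capacity $\kappa$. The target is $(P_z,n)$, and the types of source vertices have no further constraints. The new task is to test two predecessors with one selector. Below, a non-source vertex $v$ has predecessors $u$ and $w$, possibly equal.

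**Encoding with crossing keys.** A non-hierarchical topology has keys $\tau,\tau'$ and nodes $n,a,b$ such that
$$a\in D_\tau(n)\setminus D_{\tau'}(n),\qquad b\in D_{\tau'}(n)\setminus D_\tau(n).$$
Give $a$ and $b$ capacity one.

- For each vertex $v$, a type $L_v$ lives on $a$ and needs $\{P_v\}$ via $\tau$.
- For each vertex $v$, a type $R_v$ lives on $b$ and needs $\{P_v\}$ via $\tau'$.
- For each non-source $v$, the type $P_v$ needs $\{L_u,R_w\}$ via $\tau$ and via $\tau'$.

**Encoding with tight spread.** Let $b$ be any node other than $n$, with capacity two. All spread constraints have key $\mathsf{host}$, $k=\ell=1$, and $E=\{n,b\}$.

- A type $O$ lives on $b$ and has no further constraints.
- For each vertex $v$, a type $R_v$ lives on $b$, needs $\{O\}$ via $\mathsf{host}$, and has a spread constraint with selector $\{R_v,O,P_v\}$.
- For each non-source $v$, the type $P_v$ needs $\{P_u\}$ via $\mathsf{host}$ and has a spread constraint with selector $\{P_v,P_u,R_w\}$.

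Here a pod and its witness make the local count at least two. A skew of one is then respected only if the other node also hosts a selected pod.

In both encodings the auxiliary nodes hold at most two extra pebbles, which the gap absorbs (Appendix B).

**Theorem 7 (Classification of fixed topologies).** Fix a nonempty finite set of nodes with their topology labels. Consider pod-deployability for capacity-bounded joint instances on these nodes, with capacities and constraints given in the input.

1. Without tight constraints, the problem is NL-complete if the topology is hierarchical, and PSPACE-complete otherwise.
2. With arbitrary spread constraints, the problem is NL-complete if there is one node, and PSPACE-complete otherwise.

Neither PSPACE lower bound uses anti-affinity. The first uses no spread constraint, and the second uses at most one affinity term per type.

## 6 Undecidability with One Spread Constraint

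Arbitrary deletions make it hard to simulate counters, since a zero test can always be passed by deleting the counter. A spread constraint can detect such losses, because it can test that *every* node still hosts a pod. It is enough to make this test at the end.

**Counter machines.** A machine has control states, including $q_0\ne q_f$, counters $0,\dots,r$, and two kinds of transitions.

- A *move* $(q,i,j,q')$ takes one unit from counter $i$, which must be positive, and adds it to counter $j$.
- A *test* $(q,i,q')$, with $i\ge1$, requires counter $i$ to be zero.

We require that $q\neq q'$ in every transition, that no transition enters $q_0$, and that only tests leave $q_0$. An *accepting $N$-run* starts in $q_0$ with counter $0$ equal to $N$ and the others zero, and ends in $q_f$.

Whether an accepting $N$-run exists for some $N\ge1$ is undecidable. Indeed, counter $0$ can serve as the supply for a two-counter machine [11], and the three requirements are met by inserting idle moves $(q,0,0,q')$ and an initial test.

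For a given $N$ in unary, the question is PSPACE-hard. To simulate a Turing machine on $N$ cells, use one counter for each pair of a cell and a symbol, and keep the head position in the control state. Writing the initial tape takes $N$ moves, and each step of the Turing machine is one move.

**Encoding.** Fix $k\ge1$. The cloud has a fixed node $n_\star$ of capacity $k+1$ and one ordinary group of *workers* of capacity three. All nodes have the same value for a key $\mathsf{zone}$. The types are as follows.

| Type | Lives on | Needs | Via |
|---|---|---|---|
| $C_{q_0}$ | $n_\star$ | nothing | |
| $C_q$, for $q\ne q_0$ | $n_\star$ | $\{C_\delta : \delta\text{ enters }q\}$ | $\mathsf{zone}$ |
| $C_\delta$, for $\delta$ leaving $q$ | workers | $\{C_q\}$ | $\mathsf{zone}$ |
| $I$ | workers | nothing | |
| $R_j$, for $0\le j\le r$ | workers | $\{B_\delta : \delta\text{ moves a unit to }j\}$, with $I$ added if $j=0$ | $\mathsf{host}$ |
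| $A_\delta$, for a move $\delta$ from counter $i$ | workers | $\{R_i\}$ | $\mathsf{host}$ |
| $B_\delta$, for a move $\delta$ | workers | $\{A_\delta\}$ | $\mathsf{host}$ |
| $Z$ | $n_\star$ | $\{C_{q_f}\}$ | $\mathsf{host}$ |

We call $C_q$ and $C_\delta$ the *controller* types and $R_j$ the *resting* types. The conflicts are these.

- **(C1)** Via $\mathsf{zone}$, $I$ conflicts with every controller type except $C_{q_0}$, and $C_{q_0}$ conflicts with $R_1,\dots,R_r$.
- **(C2)** For a move $\delta$ from $q$ to $q'$, via $\mathsf{zone}$, $A_\delta$ conflicts with itself and with every controller type except $C_q$ and $C_\delta$. Likewise, $B_\delta$ conflicts with itself and with every controller type except $C_\delta$ and $C_{q'}$.
- **(C3)** For a move $\delta$, $C_\delta$ conflicts via $\mathsf{host}$ with every resting type.
- **(C4)** For a test $\delta$ of counter $i$, $C_\delta$ conflicts via $\mathsf{zone}$ with $R_i$.

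The only spread constraint belongs to $Z$. It has selector $\{Z,C_{q_f},R_0,\dots,R_r\}$, key $\mathsf{host}$, skew $k$, and $\ell=1$, and all nodes are eligible. The target consists of $k$ copies of $(Z,n_\star)$.

A worker that hosts $R_i$ represents one unit of counter $i$. For a move, the controller visits a worker and escorts it from $A_\delta$ to $B_\delta$. A worker that loses its state cannot be initialized again while the controller runs, and the last copy of $Z$ checks that no worker is in this situation. Appendix C proves that the target is coverable with $N$ workers exactly when the machine has an accepting $N$-run.

**Theorem 8 (One spread constraint).** Fix $1\le k\le p$. Consider capacity-bounded joint instances with at most one affinity term per type and exactly one spread constraint, whose skew is $k$.

1. On fixed clusters, $p$-deployability is PSPACE-complete.
2. In the parameterized and scale-up regimes, $p$-deployability is undecidable, already for one fixed node and one ordinary group in a single zone. No computable function of the instance size bounds the number of nodes that a positive instance needs.

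The condition on skews in Theorem 6 therefore cannot be relaxed, even for one constraint.

## 7 Undecidability with Crossing Keys

The preceding encoding fails in the elastic regime, where a worker that has lost its state can be removed before the final test. Crossing keys allow us to link the workers into a path and to check them one at a time.

**Rectangle tiling.** A tiling system has a finite set $\Theta$ of tiles, relations $H,V\subseteq\Theta^2$, subsets $\mathit{Bot},\mathit{Top}\subseteq\Theta$, and tiles $\vdash,\dashv\ \in\mathit{Top}$. A *solution* is a nonempty array $(\theta_{i,j})$, with $1\le i\le w$ and $1\le j\le h$, such that:

- $(\theta_{i,j},\theta_{i+1,j})\in H$ and $(\theta_{i,j},\theta_{i,j+1})\in V$ wherever these are defined;
- $\theta_{i,1}\in\mathit{Bot}$ and $\theta_{i,h}\in\mathit{Top}$ for all $i$;
- $\theta_{1,h}$ is $\vdash$ and $\theta_{w,h}$ is $\dashv$.

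It is undecidable whether a finite set of Wang tiles can tile some rectangle with an all-white boundary [14, Lemma 3.2]. Cutting the tiles with fresh colours, we may assume that they are unit squares. This problem reduces to ours. Let $H$ and $V$ express colour matching, and let $\mathit{Bot}$ and $\mathit{Top}$ contain the tiles with a white bottom and a white top, respectively. Add new tiles $\vdash$ and $\dashv$ to both sets, each related by $V$ only to itself. Finally, add to $H$ the pairs $(\vdash,\theta)$ with $\theta$ white on the left, and $(\theta,\dashv)$ with $\theta$ white on the right.

**Encoding.** The *two-layer grid* has a fixed node $n_\star$ and two groups $\mathsf{lo}$ and $\mathsf{up}$, both with coordinates $\{1,2\}$. All nodes lie in one zone. A node $g[x,y]$ has three more labels:

- $(g,x)$ for a key $\tau_0$, its row within its layer;
- $(g,y)$ for a key $\tau_1$, its column within its layer;
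- $(x,y)$ for a key $\mathsf{cell}$, shared by the two layers.

The node $n_\star$ has its own values for these keys. Nodes of $\mathsf{lo}$ have capacity two, and all other nodes have capacity one.

Each lower node will generate one column of the tiling over time. To keep these nodes in step, we use *phases* with the successor function
$$\mathsf{next}\colon\quad 0\mapsto1\mapsto2\mapsto3\mapsto4\mapsto5\mapsto2 .$$
Below, $e\in\{0,1\}$ is a parity and $\varphi\in\{1,\dots,5\}$.

- The type $I$ lives on $\mathsf{lo}$, has phase $0$, and needs nothing.
- The type $P(\theta,e,\varphi)$ lives on $\mathsf{lo}$, has phase $\varphi$, and has one affinity term, via $\mathsf{host}$. For $\varphi=1$ its selector is $\{I\}$ if $\theta\in\mathit{Bot}$, and empty otherwise. For $\varphi\ge2$ its selector is
$$\{P(\theta',e,\varphi') : (\theta',\theta)\in V,\ \mathsf{next}(\varphi')=\varphi\}.$$
- For $\theta\in\mathit{Top}$, the *scanner* $S(\theta,e,\varphi)$ lives on $\mathsf{up}$. If $\theta$ is $\vdash$, it needs $\{P(\theta,e,\varphi)\}$ via $\mathsf{cell}$. Otherwise it needs
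$$\{P(\theta,e,\varphi)\}\cup\{S(\theta',1-e,\varphi):\theta'\in\mathit{Top}\}$$
via $\mathsf{cell}$ and via $\tau_{1-e}$.
- The type $Z$ lives on $n_\star$ and needs, via $\mathsf{zone}$, the set of scanners with tile $\dashv$.

The target is $(Z,n_\star)$. The conflicts are these.

- **(T1)** Two lower types conflict via $\mathsf{zone}$ if their phases differ and neither is the successor of the other.
- **(T2)** $P(\theta,e,\varphi)$ and $P(\theta',1-e,\varphi)$ conflict via $\tau_e$ if $(\theta,\theta')\notin H$.
- **(T3)** $S(\theta,e,\varphi)$ conflicts via $\mathsf{zone}$ with every lower type whose phase is not $\varphi$.

Appendix D proves that, in each regime, the target is coverable exactly when the tiling system has a solution.

**Theorem 9 (Crossing keys).** In each of the three regimes, pod-deployability is undecidable for capacity-bounded joint instances on the two-layer grid, even without spread constraints.

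## 8 Related Work and Conclusion

The closest work is that of Giallorenzo, Mauro, and Zavattaro [7]. The scheduling model, the problem, the PSPACE upper bound, and the representation of pebbles by pods are theirs. Their one-node hardness results use different selectors within a type. Theorem 7 shows that this is essential, since NL and PSPACE are distinct. De Palma et al. [3] study related questions for serverless scheduling. The Aeolus model [4] exhibits both tractable and undecidable deployment problems, for components with provided and required interfaces.

Kivi [9] verifies Kubernetes configurations under the empirical hypothesis that violations already occur in small clusters. For the placement properties considered here, Theorem 6 proves such a bound under explicit conditions. Theorem 8 shows that one spread constraint can rule out every computable bound.

Several ideas in our proofs have precedents. Lemma 4 follows the style of cutoff arguments for guarded protocols [5] and of pruning for immediate observation nets [6]. Fixing a budget and checking that none of it was lost is a standard technique for lossy counter machines [10]. Cyclic phases are a classical way to synchronize asynchronous cells [12], and Wrochna [13] encodes computations by compatibility constraints along a path. Decker and Thoma [2] find a similar boundary between tree-like and crossing attributes in a logic on data words.

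**Conclusion.** With single-witness affinity and no tight spread, pod-deployability is a graph search, whatever the capacities, the anti-affinity rules, and the number of nodes. Allowing crossing keys or tight spread gives PSPACE-completeness on capacity-bounded fixed clusters and undecidability under scale-up. A verification tool can thus check the two hypotheses and, when they hold, answer for all cluster sizes at once.

Like [7], we model only hard constraints. A negative answer therefore holds under every scoring policy, whereas a positive answer may rely on a choice that a given policy would not make. We have not treated tight constraints on ordinary groups in the elastic regime, or determined exactly which unbounded crossing topologies are undecidable.

## A Proofs for the Single-Witness Fragment

A *symmetry* applies one permutation of $\mathbb N$ to each coordinate. Symmetries preserve groups and equality of labels, and they leave fixed nodes in place. They therefore map thin executions to thin executions. They also act transitively on each group.

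**Proof of Theorem 5.** Lemma 4 shows that the regime is irrelevant. We define a graph on $\mathcal T\times\mathcal G$.

A vertex $(t,g)$ is *initial* if $\sigma_0$ has a pod of type $t$ on $g$, or if $t$ has a slack placement on $g[0]$ in $\mathbf 0$. Here $g[0]$ is the node whose indices are all zero.

To test for an edge $(u,g')\to(t,g)$, let $J$ be the union of the coordinate sets in the patterns of $g$ for the keys in $K(t)$. Put $m=g'[0]$ and $n=g[x]$, where $x$ is $0$ on $J$ and $1$ elsewhere. The edge exists if $t$ has a slack placement on $n$ in the configuration $\{(u,m)\}$.

Suppose that a path leads from an initial vertex to the type and group of the target. By symmetry, each edge $(u,g')\to(t,g)$ can be followed from a pod of type $u$ on any node of $g'$: deploy $t$, then delete the old pod. One more symmetry makes the resulting thin execution end on the target node.

Conversely, take the thin execution constructed in Lemma 4 under (b). A deployment of case 1 takes place in $\mathbf 0$, so it gives an initial vertex. A deployment of case 2 places $t$ on a node $\hat n$ of a group $g$, in a configuration $\{(u,\hat m)\}$ with $\hat m$ in a group $g'$. Here $u\in W(t)$, and the two nodes have equal labels for all keys in $K(t)$. Hence $g$ and $g'$ have the same patterns for these keys, and the indices of $\hat m$ and $\hat n$ agree on $J$.

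The test nodes $m$ and $n$ agree on a key exactly when both groups have the same pattern $(c,J')$ for it and $J'\subseteq J$. So they agree on all keys of $K(t)$, which gives (H3). Moreover, every key on which they agree, including $\mathsf{host}$, is one on which $\hat m$ and $\hat n$ agree. This transfers (H1), (H2), and slackness. The edge $(u,g')\to(t,g)$ therefore exists, and the vertex of the target is reachable from an initial vertex.

Each test scans the input and adds and compares binary numbers, which takes logarithmic space. So the problem is in NL.

For hardness, take a directed graph without loops and one node of capacity two. Introduce one type per vertex. The start vertex needs nothing, and every other vertex needs the set of its in-neighbours via $\mathsf{host}$. The deployable types are exactly the reachable vertices. ∎

**Proof of Theorem 6.** By Lemma 4, it suffices to consider a $p$-thin execution $\rho_0,\dots,\rho_r=\rho$. After applying a symmetry, we may assume that $\rho$ uses only indices in $\{0,\dots,p\}$. Starting from the identity $\pi_r$, we choose symmetries $\pi_i$ such that $\pi_i\rho_i$ uses only these indices and $\pi_i\rho_{i+1}=\pi_{i+1}\rho_{i+1}$.

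If the step from $\rho_i$ is a deployment, then $\rho_i\le\rho_{i+1}$, and we take $\pi_i=\pi_{i+1}$. If it is a deletion, then $|\rho_{i+1}|\le p$. In each coordinate, some index in $\{0,\dots,p\}$ is therefore unused by $\pi_{i+1}\rho_{i+1}$. Let $\pi_i$ agree with $\pi_{i+1}$ on the indices that occur in $\rho_{i+1}$. If the deleted pod has another index in that coordinate, send it to the unused one.

The sequence $(\pi_i\rho_i)$ is a thin execution on at most $(p+1)^d$ nodes of each group. For fixed $p$ and $d$, it can be guessed and checked step by step in logarithmic space. Hardness follows as in Theorem 5. ∎

## B The Encodings of Pebbling

**Lemma 10 (Completeness).** In both encodings of Section 5, if $z$ can be pebbled with $\kappa$ pebbles, then $(P_z,n)$ is coverable.

*Proof.* Represent each pebble by one pod on $n$, and empty the auxiliary nodes between moves. Removals and placements on sources are immediate. Consider a placement on an unpebbled vertex $v$ with pebbled predecessors $u$ and $w$.

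With crossing keys, deploy $L_u$, $R_w$, and $P_v$ in this order. With tight spread, deploy $O$, $R_w$, and $P_v$. In each of the two spread tests, both nodes host exactly one selected pod, so (H4) reads $1+1-1\le1$. ∎

**Lemma 11 (Soundness).** In both encodings, if $(P_z,n)$ is coverable, then $z$ can be pebbled with $\kappa+2$ pebbles.

*Proof.* Regard $v$ as pebbled when some pod of type $P_v$, $L_v$, or $R_v$ is present. By the capacities, at most $\kappa+2$ vertices are pebbled at once. A deletion removes at most one pebble. It remains to check deployments.

With crossing keys, $L_v$ and $R_v$ need $P_v$, so they add no pebble. When a non-source $P_v$ is deployed, its witness via $\tau$ is of type $L_u$, because $b\notin D_\tau(n)$. Similarly, its witness via $\tau'$ is of type $R_w$. So both predecessors are pebbled.

With tight spread, the affinity witness gives $\mathsf{count}\ge1$ on the candidate node in every spread test. Condition (H4) then forces $\mathsf{gmin}\ge1$, so the other node hosts a selected pod. Thus $R_v$ requires $P_v$ and adds no pebble, while a non-source $P_v$ requires both $P_u$ and $R_w$. ∎

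**Proof of Theorem 7.** Lemmas 10 and 11 and the gap theorem of [1] give both PSPACE lower bounds. Membership in PSPACE was recalled in Section 3. The hierarchical case of item 1 follows from Theorem 5, whose hardness proof works on any one node of the topology.

It remains to treat arbitrary spread constraints on one node. If the node is ineligible for a constraint of $t$, make $t$ statically incompatible with it. Among the other constraints, those with $\ell=1$ have $\mathsf{gmin}=\mathsf{count}(n)$, so they always hold and can be dropped. Those with $\ell>1$ have $\mathsf{gmin}=0$. Now every feasible placement is slack, and it remains slack in subconfigurations that satisfy (H3). The proofs of Lemma 4(b) and Theorem 5 therefore apply without the hypothesis on tightness. ∎

## C The Encoding of Counter Machines

This appendix and the next treat the pods of an execution from $\mathbf 0$ as individuals. An *instant* is a position in the execution, and the instant of a deployment is the one just after it. We use two facts.

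First, two distinct pods whose types conflict via $\tau$ are never present together in one $\tau$-domain. Indeed, the later one would have violated (H2).

Second, every pod with an affinity term had a witness when it was deployed. Designate one witness as its *parent*. Following parents gives its *lineage* $y_0,\dots,y_r$, where $y_0$ has no parent and $y_r$ is the pod itself. At each instant, the *current* pod of the lineage is the latest one already deployed. If $y_r$ is present at an instant $\beta$, then the current pod is present at every instant from the deployment of $y_0$ to $\beta$. At the deployment of $y_{j+1}$, both $y_j$ and $y_{j+1}$ are present.

**Lemma 12 (Completeness).** If the machine has an accepting $N$-run with $N\ge1$, then the target is coverable with $N$ workers.

*Proof.* Write $X\Rightarrow Y$ for deploying $Y$ and then deleting $X$. On each worker, deploy $I$ and perform $I\Rightarrow R_0$. Then deploy $C_{q_0}$.

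Between transitions, the configuration consists of $C_q$, for the current state $q$, and one resting pod per worker. The number of pods $R_i$ is the value of counter $i$.

For a test $\delta$ from $q$ to $q'$, perform $C_q\Rightarrow C_\delta\Rightarrow C_{q'}$, using any worker. For a move $\delta=(q,i,j,q')$, choose a worker that hosts $R_i$ and, using this worker, perform
$$R_i\Rightarrow A_\delta,\qquad C_q\Rightarrow C_\delta,\qquad A_\delta\Rightarrow B_\delta,\qquad C_\delta\Rightarrow C_{q'},\qquad B_\delta\Rightarrow R_j .$$
Each new pod has its witness, none of (C1)–(C4) is violated, and no worker hosts more than three pods.

In state $q_f$, every worker hosts exactly one selected pod and $n_\star$ hosts at least one, so $\mathsf{gmin}=1$. For the $c$-th copy of $Z$, condition (H4) reads $c+1-1\le k$. So $k$ copies can be deployed. ∎

**Lemma 13 (Soundness).** Suppose that an execution without deactivations covers the target. Let $\beta$ be the instant just before the number of pods $Z$ first reaches $k$, and let $N$ be the number of workers active at $\beta$. Then $N\ge1$ and the machine has an accepting $N$-run.

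*Proof.* At $\beta$, the node $n_\star$ hosts $k-1$ pods $Z$ and a witness $C_{q_f}$. Thus $\mathsf{count}(n_\star)\ge k$, and (H4) gives $\mathsf{gmin}\ge1$. Every active worker therefore hosts a resting pod.

Choose one resting pod on each worker and take its lineage. This lineage stays on that worker and starts with $I$. Also take the lineage of the witness $C_{q_f}$, which we call the *controller*. It spells a path $q_0,\delta_1,q_1,\dots,\delta_L,q_f$ in the machine, with $L\ge1$. Since no node is deactivated, every worker that the controller visits carries one of the $N$ chosen lineages. In particular, $N\ge1$.

Let $\alpha$ be the instant at which the controller deploys its first transition pod. From $\alpha$ to $\beta$, its current pod conflicts with $I$, because $q_0$ is never re-entered. So all worker lineages start before $\alpha$ and have left $I$ by then. At $\alpha$, the pod $C_{q_0}$ is still present. No move enters or leaves $q_0$, so (C1) and (C2) imply that all $N$ lineages are at $R_0$.

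Give $R_i$ the *colour* $i$. For a move $\delta=(q,i,j,q')$, give $A_\delta$ the colour $i$ and $B_\delta$ the colour $j$. Let $v_i$ be the number of worker lineages whose current pod has colour $i$. At $\alpha$ we have $v=(N,0,\dots,0)$.

A lineage changes colour only in a step from some $A_\delta$ to $B_\delta$. At that instant both pods are present. By (C2) and $q\ne q'$, the controller is then at $C_\delta$. It therefore suffices to examine each period during which the controller's current pod is a transition pod $C_\delta$, on some worker $n$.

If $\delta$ tests counter $i$, then $v$ is constant during the period. By (C2) and (C4), $C_\delta$ conflicts with every type of colour $i$. So $v_i=0$.

Now let $\delta=(q,i,j,q')$ be a move.

1. When $C_\delta$ is deployed, $C_q$ is also present. By (C1) and (C2), the lineage on $n$ is resting or at $A_\delta$. By (C3), it is at $A_\delta$.
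2. When the controller next deploys $C_{q'}$, the pod $C_\delta$ is still present. By the same conflicts, the lineage on $n$ is at $B_\delta$.
3. By (C3), this lineage does not rest in between. It therefore makes exactly one step, from $A_\delta$ to $B_\delta$.
4. No other lineage makes this step during the period. Otherwise both $A_\delta$ and $B_\delta$ would be present on another worker while one of these types is present on $n$. This contradicts the self-conflicts in (C2).

So $v_i\ge1$ at the start of the period, and exactly one unit passes from $v_i$ to $v_j$. The controller's path is therefore an accepting $N$-run. ∎

**Proof of Theorem 8.** The encoding is computable in polynomial time, and its target has $k\le p$ pods. By Lemmas 12 and 13, in the parameterized and scale-up regimes the target is coverable exactly when an accepting $N$-run exists for some $N\ge1$. This proves undecidability. A computable bound on the number of nodes would reduce the problem to finitely many capacity-bounded fixed clusters and so decide it.

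For item 1, replace the worker group by $N$ fixed nodes. The same lemmas give PSPACE-hardness, and membership was recalled in Section 3. ∎

## D The Encoding of Rectangle Tiling

Write $\varphi_j=\mathsf{next}^j(0)$. Conflict (T1) has the following consequences.

- The phases $\varphi_j$ and $\varphi_{j+1}$ are distinct and do not conflict.
- The phases $\varphi_{j-1}$ and $\varphi_{j+1}$ conflict, since they form one of the pairs $\{0,2\}$, $\{1,3\}$, $\{2,4\}$, $\{3,5\}$.
- Phase $0$ conflicts with $\varphi_j$ for every $j\ge2$.

**Lemma 14 (Completeness).** If the tiling system has a solution, then the target is coverable in every regime.

*Proof.* For $1\le i\le w$, let $x_i=(\lfloor i/2\rfloor,\lceil i/2\rceil)$ and $e_i=i\bmod2$. Activate the nodes $\mathsf{lo}[x_i]$ and $\mathsf{up}[x_i]$. Within a layer, positions $i$ and $i+1$ share their $\tau_{e_i}$-domain. No row or column is shared in any other way.

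Deploy $I$ on each $\mathsf{lo}[x_i]$. For $j=1,\dots,h$, deploy $P(\theta_{i,j},e_i,\varphi_j)$ on each $\mathsf{lo}[x_i]$, and then delete the pods of the previous round. The conditions on $\mathit{Bot}$ and $V$ provide the witnesses. Only consecutive phases coexist, so (T1) is respected, and the condition on $H$ gives (T2).

Now only phase $\varphi_h$ is present. For $i=1,\dots,w$, deploy $S(\theta_{i,h},e_i,\varphi_h)$ on $\mathsf{up}[x_i]$. The pod on $\mathsf{lo}[x_i]$ is its witness via $\mathsf{cell}$. For $i>1$, the previous scanner is its witness via $\tau_{1-e_i}=\tau_{e_{i-1}}$. The last scanner has tile $\dashv$ and enables $Z$. ∎

**Lemma 15 (Soundness).** If the target is coverable in some regime, then the tiling system has a solution.

*Proof.* An upper node has capacity one, so it is empty just before a scanner is placed on it. The scanner's witness via $\mathsf{cell}$ therefore lies on the lower node of the same cell, and has the same tile, parity, and phase. Its witness via $\tau_{1-e}$, if it needs one, lies in the upper layer and is a scanner. Take that scanner as its parent. We give scanners with tile $\vdash$ no parent.

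The witness of $Z$ then has a lineage $S_1,\dots,S_w$ of scanners. They have a common phase $\varphi$ and alternating parities $e_1,\dots,e_w$. The first has tile $\vdash$ and the last has tile $\dashv$. Let $y_i$ be the witness of $S_i$ via $\mathsf{cell}$. The nodes of $S_i$ and $S_{i+1}$ share their $\tau_{e_i}$-domain, and hence so do the nodes of $y_i$ and $y_{i+1}$.

Let $\beta$ be the instant at which $S_1$ is deployed. From $\beta$ until the deployment of $S_w$, some scanner of phase $\varphi$ is always present. The parent of $y_i$ has a phase other than $\varphi$, so by (T3) the pod $y_i$ is not deployed in this period. Thus all the $y_i$ are already present at $\beta$.

Let $\Lambda_i$ be the lineage of $y_i$. It stays on one node and starts with $I$. Number its pods from $0$, and say that $\Lambda_i$ is in *round* $j$ when its pod number $j$ is current. For $j\ge1$, this pod has a type $P(\theta_{i,j},e_i,\varphi_j)$.

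*Claim.* For $j\ge1$, just before the first instant at which some $\Lambda_i$ enters round $j+1$, all the lineages are in round $j$.

For $j=1$, from that instant until $\beta$, the current pod of $\Lambda_i$ conflicts with $I$. Every lineage enters round $1$ before $\beta$, and does so in the presence of a pod $I$. So every lineage has already entered round $1$, and none has entered round $2$.

For $j>1$, the induction hypothesis shows that each lineage is in round $j-1$ or $j$. Round $j-1$ is impossible, because $\varphi_{j-1}$ conflicts with $\varphi_{j+1}$. This proves the claim.

Let $h\ge1$ be the largest round at $\beta$. Every lineage is then in round $h-1$ or $h$. This follows from the claim if $h\ge2$ and is trivial if $h=1$. All the $y_i$ have the same phase, so all lineages are in round $h$.

Consequently, for each $1\le j\le h$, there is an instant at which all the pods of round $j$ are present. By (T2), $(\theta_{i,j},\theta_{i+1,j})\in H$. The affinity selectors give $\theta_{i,1}\in\mathit{Bot}$ and $(\theta_{i,j},\theta_{i,j+1})\in V$. Finally, $\theta_{i,h}$ is the tile of $S_i$. So the top row lies in $\mathit{Top}$, begins with $\vdash$, and ends with $\dashv$. The array $(\theta_{i,j})$ is a solution. ∎

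The encoding is computable, and it produces a capacity-bounded joint instance without spread constraints. Lemmas 14 and 15 therefore prove Theorem 9.
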